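# Stopping Rules for Stochastic Approximation in Several Dimensions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks how many observations are needed before a multidimensional stochastic approximation can be stopped with a guaranteed accuracy. We suppose that a bound for the variance of the errors is known, but that nothing is known about the regression function except the usual sign condition.

In his survey L. Schmetterer [1] pointed to the lack of good stopping rules for small samples. Two theorems which he reports show the difficulty. The error bound of A. Dvoretzky [2] holds for every sample size, but requires a known lower bound for the slope. The confidence interval of D. L. Burkholder [3] estimates the slope, but has its nominal level only in the limit.

Much of the later work on stopping also guarantees the level only in the limit (R. L. Sielken [4], P. W. Glynn and W. Whitt [5], J. Blanchet, P. Glynn, and W. Yang [6]). On the line, intervals with a guaranteed level were obtained by R. H. Farrell [7] and recently by Y. Yu, M. Banerjee, and Y. Ritov [8]. There the root can be enclosed between two points. For convex minimization in several dimensions, L. Aolaritei and M. I. Jordan [9] guarantee the function value when a bound for the distance to the solution is known; see also [10]. As far as we know, the order of the necessary sample size has not been determined for the root of a general vector regression function.

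Let us recall the process of H. Robbins and S. Monro [11] (RM) in the form given by J. R. Blum [12]. For every $x$ in Euclidean space $R_d$ one can observe a random vector $y(x)$ with expectation $M(x)$. The root $\vartheta$ of $M$ is approached by

$$x_{j+1}=x_j-a_jy_j, \tag{1}$$

where $y_j$, given the past, is distributed as $y(x_j)$. We assume throughout that the law of $y(x)$ is measurable in $x$, that

$$E\langle y(x)-M(x),v\rangle^2\le\sigma^2|v|^2\qquad\text{for all }x,v, \tag{2}$$

with a known $\sigma>0$, and that

$$\langle M(x),x-\vartheta\rangle\ge0\qquad\text{for all }x. \tag{3}$$

The errors $\xi=y-M$ are called *normal* if their law is $N(0,\sigma^2I)$.

A *procedure* chooses its points sequentially, possibly at random. It stops after $N\le\infty$ observations and then gives an estimate $T$. Let $\epsilon>0$ and $0<\delta\le1/4$. The procedure is *reliable* for a norm $\|\cdot\|$ if

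$$P\{N<\infty,\ \|T-\vartheta\|>\epsilon\}\le\delta \tag{4}$$

whenever (2) and (3) hold. Unless another norm is named, the Euclidean norm $|\cdot|$ is meant.

We call $M$ *regular* if the following three conditions hold. It is continuous. It is continuously differentiable near $\vartheta$, and its Jacobian $A$ at $\vartheta$ satisfies $\langle Ax,x\rangle>0$ for $x\ne0$. Finally,

$$\sup_{x\ne\vartheta}\frac{|M(x)|}{|x-\vartheta|}<\infty,\qquad \inf_{|x-\vartheta|\ge r}\frac{\langle M(x),x-\vartheta\rangle}{|x-\vartheta|}>0\quad\text{for all }r>0. \tag{5}$$

The matrix $A$ need not be symmetric. Write $G=A^{-1}$, denote transposition by a prime, and put

$$\gamma=\gamma(A)=\operatorname{tr}G+(\operatorname{tr}GG')^{1/2}. \tag{6}$$

Our first result (theorems 3 and 4) concerns an arbitrary regular $M$ with normal errors. As $\epsilon\to0$, the least expected sample size of a reliable procedure is, within absolute constant factors,

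$$\sigma^2\gamma(A)^2\,\epsilon^{-2}\log(1/\delta). \tag{7}$$

One procedure, which does not know $M$, attains this order under (2) alone. It runs the RM process first forwards and then backwards. The second term of (6) is familiar from the central limit theorem; the first is the cost of the guarantee.

Our second result (theorems 5 and 6) concerns the $l_p$ norms and a fixed $\delta$. Consider the least favorable regular $M$ with $\|G\|\le1/\mu$, with normal errors, and let $\epsilon\to0$. For $p\ne4$ the necessary sample size is, within factors depending only on $p$ and $\delta$,

$$\frac{\sigma^2d^{\chi(p)}}{\mu^2\epsilon^2},\qquad \chi(p)=\max\Big(1+\frac2p,\ \frac32+\frac1p,\ \frac74\Big). \tag{8}$$

For $p=4$ our bounds differ by a factor $\log 2d$. In particular, simultaneous intervals for all coordinates of the root cost a factor $d^{7/4}$, where the central limit theorem suggests $\log d$.

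The letter $C$ denotes positive absolute constants which may change from place to place, and $C_1,C_2$ denote fixed ones. For matrices $\|\cdot\|$ is the operator norm. For positive definite $Q$ we write $\langle x,z\rangle_Q=\langle Qx,z\rangle$ and $|z|_Q^2=\langle z,z\rangle_Q$.

## 2. Stopping theorems

### 2.1. The RM process run backwards

Let a point $x^*$, an invertible matrix $B$, and an integer $n\ge100$ be given. Put $m=\lceil n^{3/4}\rceil$ and $s=200\sigma/\sqrt n$. The *forward run* is the RM process

$$x_m=x^*,\qquad x_{j+1}=x_j-\frac8jBy_j,\qquad j=m,\dots,n-1. \tag{9}$$

We call its end point $c=x_n$ the *center*.

A *backward run* starts from $z_n=sg$, where $g$ is a new standard normal vector. For $j=n,n-1,\dots,m+1$ it takes a new observation $y_j$ at the point $c+w_j$, where $w_j=2Bz_j$, and sets

$$z_{j-1}=z_j+h_j(z_j-y_j),\qquad h_j=\frac2{j-1}. \tag{10}$$

Thus the gains increase, and the process is pushed away from the center. Only the regression function can hold it back.

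Put $\lambda_j=2j/[n(n+1)]$ and $\Lambda_j=j(j+1)/[n(n+1)]$. Then $\Lambda_{j-1}h_j=\lambda_j$, and (10) reads $\Lambda_{j-1}z_{j-1}=\Lambda_jz_j-\lambda_jy_j$. Hence, with sums over $m<j\le n$,

$$\sum\lambda_jy_j=sg-\Lambda_mz_m. \tag{11}$$

Note that $\sum\lambda_j\le1$, $\lambda_j\le2/n$, and $\Lambda_m\le2/\sqrt n$. The run *passes* if

$$\Lambda_m|z_m|\le\frac s{20},\qquad \sum\lambda_j\langle y_j,w_j\rangle\le\frac{s\epsilon}{20},\qquad \sum\lambda_j|w_j|^2\le\epsilon^2. \tag{12}$$

Let $\delta_r=\delta/(4r^2)$, so that $2\sum_r\delta_r<\delta$. The $r$th *round* consists of one forward run and $k_r=\lceil23\log(1/\delta_r)\rceil$ independent backward runs about its center. The center is *accepted* if at least three quarters of these pass.

**THEOREM 1.** *Let $x^*,B,n$ be chosen for each round in any way from the earlier observations. Under (2) and (3), the probability that round $r$ accepts a center with $|c-\vartheta|>\epsilon$ is at most $\delta_r$. Hence the procedure which stops at the first accepted center is reliable.*

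To prove this, condition on everything before a backward run, and suppose that $u=\vartheta-c$ has $|u|>\epsilon$. By (3),

$$\sum\lambda_j\langle y_j,w_j-u\rangle\ge\sum\lambda_j\langle\xi_j,w_j-u\rangle. \tag{13}$$

Let $X$ be the sum on the right, restricted to those $j$ for which $\sum_{i=j}^n\lambda_i|w_i|^2\le\epsilon^2$. This condition is decided before $y_j$ is observed. So $X$ is a sum of martingale differences, and

$$EX^2\le\frac{2\sigma^2}n(2\epsilon^2+2|u|^2)\le\frac{8\sigma^2|u|^2}n.$$

It follows that $P\{|X|\ge s|u|/10\}\le0.02$.

If the run passes, no term has been omitted from $X$, and (11) to (13) give $s\langle g,u\rangle\le s|u|/10-X$. The run therefore passes with probability at most

$$P\{\langle g,u\rangle\le|u|/5\}+0.02<0.6.$$

By Hoeffding's inequality the center is accepted with probability at most $\exp(-0.045k_r)\le\delta_r$. This proves the theorem.

Weighted sums such as (13) are the accuracy certificates of A. Nemirovski, S. Onn, and U. G. Rothblum [13]. The use of a random starting vector to obtain a guarantee in an unknown direction is familiar from the power method (J. D. Dixon [14]). The part of (10) is to steer the weighted mean of the observations, errors included, onto the random vector.

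### 2.2. The quasi-linear case

Suppose that, with unknown constants $0<\mu\le L$,

$$\langle M(x),x-\vartheta\rangle\ge\max\{\mu|x-\vartheta|^2,\ |M(x)|^2/L\}\qquad\text{for all }x. \tag{14}$$

For $d=1$ this is the quasi-linear case of [1]. Here the sample size can be bounded without any passage to the limit.

**THEOREM 2.** *There is a reliable procedure, depending only on $d,\sigma,\epsilon,\delta$, such that (2), (14), and $L\epsilon\le\sigma$ imply*

$$EN\le C\nu\,[\log(1/\delta)+\log\log3\nu],\qquad \nu=\frac{d^2\sigma^2}{\mu^2\epsilon^2}+\frac{\mu^2|\vartheta|^2}{\sigma^2}. \tag{15}$$

The proof rests on a lemma which will be used again.

**LEMMA 1.** *Let $Q$ be positive definite, with least eigenvalue $q$ and $\operatorname{tr}Q\le\tau$. Put $F(z)=M(\vartheta+Bz)$ and $D(z)=\langle F(z),z\rangle_Q$. Suppose that for some $\kappa\ge1$ and all $z$*

$$|z|_Q^2\le D(z),\quad |F(z)|_Q^2\le\kappa D(z),\quad \langle F(z),Bz\rangle\le D(z),\quad |Bz|^2\le\tau|z|_Q^2. \tag{16}$$

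*Write $x^*=\vartheta+B\zeta^*$ and $c=\vartheta+B\zeta$. Suppose further that, for a suitable absolute constant $C_1\ge1$,*

$$m\ge60\kappa,\qquad n\ge\max\Big\{\frac{|\zeta^*|_Q^2}{\sigma^2\tau},\ \frac{C_1\tau^2}{q^2},\ \frac{C_1\sigma^2\tau^2}{\epsilon^2}\Big\}. \tag{17}$$

*Then $|\zeta|_Q^2\le s^2\tau$ with probability at least $0.99$. Given such a center, a backward run passes with probability at least $0.95$.*

By (2), $E|\xi|_Q^2\le\sigma^2\tau$. In the forward run write $x_j=\vartheta+B\zeta_j$. The first two inequalities of (16), together with $j\ge8\kappa$, give

$$E(|\zeta_{j+1}|_Q^2\mid\text{past})\le(1-8/j)|\zeta_j|_Q^2+64\sigma^2\tau/j^2. \tag{18}$$

Induction yields $E|\zeta_j|_Q^2\le(m/j)^8|\zeta^*|_Q^2+10\sigma^2\tau/j$. Since $(m/n)^8\le256/n^2$, we get

$$E|\zeta|_Q^2\le266\sigma^2\tau/n\le s^2\tau/100, \tag{19}$$

and the first assertion follows.

Now fix $\zeta$ with $|\zeta|_Q^2\le s^2\tau$. The backward run observes at $\vartheta+Bv_j$, where $v_j=\zeta+2z_j$, and

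$$v_{j-1}=v_j+h_j(v_j-\zeta-2y_j).$$

Expand $V_{j-1}=|v_{j-1}|_Q^2$, using $h_j\le1/(30\kappa)$ and the inequalities

$$-2\langle v,\zeta\rangle_Q\le\tfrac12|v|_Q^2+2|\zeta|_Q^2,\qquad |v-\zeta-2F(v)|_Q^2\le15\kappa D(v)+3|\zeta|_Q^2.$$

The result is

$$E(V_{j-1}\mid\text{past})\le V_j-h_jD(v_j)+3h_j|\zeta|_Q^2+4h_j^2\sigma^2\tau. \tag{20}$$

Multiply by $\Lambda_{j-1}$ and sum. Since $\Lambda_{j-1}\le\Lambda_j$, $\lambda_jh_j\le8/n^2$, and $EV_n\le5s^2\tau$, we obtain

$$E\Big[\sum\lambda_jD(v_j)+\Lambda_mV_m\Big]\le9s^2\tau. \tag{21}$$

As $2z_j=v_j-\zeta$, it follows that

$$E\Lambda_m^2|z_m|^2\le\frac{10s^2\tau}{q\sqrt n},\qquad E\sum\lambda_j|w_j|^2\le20s^2\tau^2.$$

These bounds control the first and third conditions of (12). For the second, (11) gives

$$\sum\lambda_j\langle y_j,w_j\rangle=\sum\lambda_j\langle F(v_j),Bv_j\rangle+\sum\lambda_j\langle\xi_j,Bv_j\rangle-s\langle g,B\zeta\rangle+\Lambda_m\langle z_m,B\zeta\rangle. \tag{22}$$

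The first term on the right is at most $\sum\lambda_jD(v_j)$. The second has mean square at most $18\sigma^2s^2\tau^2/n\le s^4\tau^2$. Since $|B\zeta|\le s\tau$, the third has mean square at most $s^4\tau^2$. The fourth is at most $s^2\tau$ when the first condition of (12) holds.

By Markov's inequality the run fails with probability at most

$$C\Big[\frac{\tau}{q\sqrt n}+\frac{s\tau}\epsilon+\Big(\frac{s\tau}\epsilon\Big)^2\Big].$$

This is less than $0.05$ if $C_1$ is large, and the lemma is proved.

For theorem 2 we choose in round $r$

$$x^*=0,\qquad n=100\cdot2^r,\qquad B=bI,\qquad b=\frac{\epsilon\sqrt n}{\sigma d\sqrt{C_1}}.$$

Once $b\ge1/\mu$, (14) implies (16) with $Q=bI$, $\tau=bd$, and $\kappa=bL\le\sqrt n$. Since $\nu\ge d^2$, both $b\ge1/\mu$ and (17) hold for all $n\ge C\nu$. By lemma 1 and Hoeffding's inequality, each such round ends in acceptance with probability at least $3/4$. Round $r$ uses at most $C2^r\log(r/\delta)$ observations. Summation gives (15).

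### 2.3. Regular regression functions

**THEOREM 3.** *There are reliable procedures, depending only on $d,\sigma,\epsilon,\delta$, such that for every regular $M$ and all errors satisfying (2)*

$$\limsup_{\epsilon\to0}\epsilon^2EN\le C\sigma^2\gamma(A)^2\log(1/\delta). \tag{23}$$

We let each round begin with a new pilot experiment. Put $l=\lceil\epsilon^{-1/2}\rceil$ and make $l$ steps of (1) from the origin with $a_j=1/j$. Then take $l$ observations at the end point, and $l$ at each of its translates by $l^{-1/4}e_i$, where the $e_i$ are the coordinate vectors. Form the matrix of difference quotients of the means.

The theorem of Robbins and D. Siegmund [15] concerns nonnegative adapted variables satisfying $E(V_{j+1}\mid\text{past})\le(1+\alpha_j)V_j-U_j+\beta_j$, with $\sum(\alpha_j+\beta_j)<\infty$. It states that $V_j$ converges and $\sum U_j<\infty$ with probability 1. Applied to $|x_j-\vartheta|^2$, it shows by (5) that $x_j\to\vartheta$. Hence the difference quotients tend to $A$ in probability as $l\to\infty$.

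Repeat the experiment $l$ times, and let $x^*$ and $\hat A$ be the coordinatewise medians of the end points and of the matrices. The pilot uses $O(1/\epsilon)$ observations. For each $\eta>0$, the probability that $|x^*-\vartheta|+\|\hat A-A\|>\eta$ is at most $e^{-l}$ for all small $\epsilon$.

Abandon the round if $\hat A$ is singular or $\|\hat A^{-1}\|>1/\epsilon$. Otherwise take

$$B=2\hat A^{-1},\qquad n=100+\lceil32C_1\sigma^2\gamma(\hat A)^2/\epsilon^2\rceil.$$

By theorem 1 the procedure is reliable. Since $n$ is bounded by a polynomial in $1/\epsilon$, inaccurate pilots contribute negligibly to its expectation. Thus $\limsup\epsilon^2En\le32C_1\sigma^2\gamma^2$. It remains to show that, for small $\epsilon$, each round ends in acceptance with probability at least $3/4$. Then (23) follows on summing over the independent rounds.

Define the positive definite matrix

$$Q_0=\tfrac12(G+G')+G'G/\gamma,\qquad\text{for which}\quad \tfrac34\gamma\le\operatorname{tr}Q_0\le\gamma,\quad \|Q_0\|\le2\|G\|. \tag{24}$$

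If $M(x)=A(x-\vartheta)$ and $B=2G$, then $F(z)=2z$. In this case each inequality of (16) holds, with a factor 2 to spare, for $Q=4Q_0$, $\tau=4\gamma$, and $\kappa=4$. Hence there is an $\eta>0$ such that (16) remains true whenever $\|B-2G\|\le\eta$ and $|M(x)-A(x-\vartheta)|\le\eta|x-\vartheta|$ for all $x$.

For the given $M$ the last inequality holds in some ball $U$ about $\vartheta$. Following the truncation device of J. L. Hodges and E. L. Lehmann [16], replace $M$ outside $U$ by $A(x-\vartheta)$, keeping the errors. If the pilot is accurate and $\epsilon$ is small, lemma 1 applies to the modified function.

The original and modified runs agree until they leave $U$. By (18), (20), and the maximal inequality for nonnegative supermartingales, the forward run leaves $U$ with probability $O(|x^*-\vartheta|^2+1/m)$. When $|\zeta|_Q^2\le s^2\tau$, a backward run leaves $U$ with probability $O(n^{-1}\log n+1/m)$.

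Thus, for small $\epsilon$, with probability at least $0.95$ we obtain a center about which each backward run passes with probability at least $0.9$. By Hoeffding's inequality such a center is accepted with probability at least $1-\delta_r$. This completes the proof.

## 3. Optimal property of the stopping rule

Apart from the constant, (23) cannot be improved at any regular $M$, even by a procedure designed for that $M$.

**THEOREM 4.** *Let $M$ be regular and let the errors be normal. For any family of reliable procedures,*

$$\liminf_{\epsilon\to0}\epsilon^2EN\ge C^{-1}\sigma^2\gamma(A)^2\log(1/\delta). \tag{25}$$

*If $M(x)=A(x-\vartheta)$, this bound for $\epsilon^2EN$ holds for every $\epsilon$.*

Take $\vartheta=0$. For $u\in R_d$ and $x\neq u$, let $M_u(x)$ be the projection of $M(x)$ onto the half-space $\{y:\langle y,x-u\rangle\ge0\}$, and put $M_u(u)=0$. Then $M_u$ satisfies (3) with $u$ in place of $\vartheta$. The distance $\Delta(x,u)=|M_u(x)-M(x)|$ is

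$$\Delta(x,u)=\frac{\langle M(x),u-x\rangle_+}{|u-x|}\quad(x\ne u),\qquad \Delta(u,u)=|M(u)|. \tag{26}$$

We use the change of measure customary in sequential design (H. Chernoff [17]). We may assume $EN<\infty$. If $|u|>2\epsilon$, the event $\{N<\infty,|T|\le\epsilon\}$ has probability at least $1-\delta$ under $M$ and at most $\delta$ under $M_u$. The Kullback-Leibler divergence of the stopped experiments is at least that of the indicator of this event. By the chain rule, with the expectation taken under $M$,

$$E\sum_{t\le N}\frac{\Delta(x_t,u)^2}{2\sigma^2}\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta. \tag{27}$$

We shall average this over $u$.

**LEMMA 2.** *If $M(x)=Ax$, there is a probability distribution $\pi$ on $\{2\epsilon<|u|<4\epsilon\}$ such that*

$$\int\Delta(x,u)^2\,\pi(du)\le C\epsilon^2/\gamma^2\qquad\text{for all }x. \tag{28}$$

Since $A(x-u)$ lies in the half-space, we always have $\Delta(x,u)\le|Au|$. Suppose first that $\operatorname{tr}Q_0<16\|Q_0\|$. Then $\gamma<43\|G\|$ by (24). It suffices to concentrate $\pi$ at a point with $|u|=3\epsilon$ and $|Au|=3\epsilon/\|G\|$.

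Otherwise let $u$ have the law $N(0,tQ_0)$, where $t\operatorname{tr}Q_0=8\epsilon^2$. Then $t\le11\epsilon^2/\gamma$, and the eigenvalues of $tQ_0$ are at most $\epsilon^2/2$. By Chebyshev's inequality, $4\epsilon^2<|u|^2<12\epsilon^2$ with probability at least $1/2$. We take for $\pi$ the law conditioned on this event. It is then enough to prove (28) for the normal law.

For $\lambda>0$, a Gaussian integration and the concavity of the logarithm give

$$Ee^{-\lambda|u-x|^2}\le\det(I+2\lambda tQ_0)^{-1/2}\le(1+\lambda\epsilon^2)^{-8}.$$

Integration against $\lambda^3d\lambda$ shows that $E|u-x|^{-8}\le C\epsilon^{-8}$. Also $E|u|^8\le C\epsilon^8$. Consequently

$$E\Big(\frac{\epsilon+|x|}{|u-x|}\Big)^4\le E\Big(1+\frac{\epsilon+|u|}{|u-x|}\Big)^4\le C. \tag{29}$$

Put $\beta=\langle Ax,x\rangle$. By (24) the variance of $\langle Ax,u\rangle$ is $t(\beta+|x|^2/\gamma)$. So, with a standard normal $Z$,

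$$\langle Ax,u-x\rangle\le\big(\sqrt{t\beta}+\sqrt{t/\gamma}\,|x|\big)|Z|-\beta\le tZ^2/4+\sqrt{t/\gamma}\,|x||Z|.$$

The right side has fourth moment at most $C[\epsilon(\epsilon+|x|)/\gamma]^4$. Now (29) and Schwarz's inequality prove the lemma.

For linear $M$, theorem 4 follows by integrating (27) with respect to $\pi$. For regular $M$ there are positive $\mu,L$ such that

$$\langle M(x),x\rangle\ge\mu|x|\min(|x|,1),\qquad |M(x)|\le L|x|.$$

If $\epsilon$ is small and $|u|<4\epsilon$, it follows that $\Delta(x,u)=0$ for $|x|>4L\epsilon/\mu$. At the remaining points, $\Delta(x,u)$ differs from its value in the linear case by at most $|M(x)-Ax|=o(\epsilon)$. Hence (28) holds with an additional term $o(\epsilon^2)$, and (25) follows.

*Remark.* Theorem 4, and theorem 6 below, remain true if (4) is required only for regular functions with normal errors. Indeed, each alternative $M_u$ in their proofs grows at most linearly, vanishes at $0$ and $u$, and is continuous elsewhere. Let $\varphi\geq0$ be continuous, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Then

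$$\varphi(|x|/\eta)\,\varphi(|x-u|/\eta)\,M_u(x)+\eta(x-u)$$

is regular with root $u$, and tends pointwise to $M_u$ as $\eta\to0$. By Scheffé's theorem the laws of any finite number of observations converge in total variation. So (4) carries over to $M_u$.

## 4. Generalization to other norms

### 4.1. A procedure for the $l_p$ norm

**THEOREM 5.** *Let $1\le p\le\infty$ and $p\ne4$. There are procedures, reliable for the $l_p$ norm and depending only on $p,d,\sigma,\epsilon,\delta$, such that for every regular $M$ and all errors satisfying (2)*

$$\limsup_{\epsilon\to0}\epsilon^2EN\le C(p,\delta)\,\sigma^2\|G\|^2d^{\chi(p)}. \tag{30}$$

*For $p=4$ the same holds with an additional factor $\log2d$.*

For $p\le2$ this follows from theorem 3, since $\|u\|_p\le d^{1/p-1/2}|u|$ and $\gamma\le2d\|G\|$.

Let $p>2$. It suffices to guarantee the accuracy $12\epsilon$. We first confine the root to a Euclidean ball of a larger radius $R$, and then examine single coordinates. Define $R$ and $a_0$ by

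$$R^2=\epsilon^2d^{1/2-1/\min(p,4)},\qquad a_0^{p-2}R^2=\epsilon^p, \tag{31}$$

with $a_0=\epsilon$ if $p=\infty$. Then $a_0\le\epsilon\le R$. Moreover $a_0=\epsilon d^{-1/(2p)}$ for $p\le4$, and $a_0\ge\epsilon d^{-1/8}$ for $p\ge4$. Therefore

$$d^2/R^2=d^{\chi(p)}/\epsilon^2,\qquad dR^2/a_0^4\le d^{\chi(p)}/\epsilon^2. \tag{32}$$

Round $r$ begins as in section 2.3, but with $R$ in place of $\epsilon$ in (12), and with

$$n=100+\lceil C_2\sigma^2d^{\chi(p)}/(\hat\mu\epsilon)^2\rceil,\qquad \hat\mu=1/\|\hat A^{-1}\|.$$

If its center $c$ is accepted, we continue as follows.

Let $a$ range over those of the numbers $\epsilon,\epsilon/2,\epsilon/4,\dots$ which exceed $a_0/2$. A *probe* consists of such an $a$, a coordinate $i$, and a sign. To it belong

$$b=\pm\hat\mu ae_i,\qquad x=c+\hat A^{-1}b,\qquad \rho_a=\hat\mu a^2/R.$$

Call the probe *sound* if $|M(x)-b|<\rho_a$. Suppose that it is sound and that $u=\vartheta-c$ has $|u|\le R$. Since $|x-c|\le a$ and $|M(x)|\le2\hat\mu a$, (3) gives

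$$\langle b,u\rangle\le\langle M(x),x-c\rangle+\rho_aR\le3\hat\mu a^2,\qquad\text{that is,}\quad \pm u_i\le3a. \tag{33}$$

Put $l_r=\lceil\log(1/\delta_r)\rceil$. Select the probes independently with probabilities $\pi_a=\min\{1,l_r(a/\epsilon)^p\}$. All probes with $a=\epsilon$ are selected, also when $p=\infty$.

A *trial* of a probe takes two independent means $\bar y_1,\bar y_2$, each of $m_a=\lceil96\sqrt d\,\sigma^2/\rho_a^2\rceil$ observations at $x$. It is *favorable* if $\langle\bar y_1-b,\bar y_2-b\rangle\le\rho_a^2/2$. This statistic has mean $|M(x)-b|^2$ and variance at most

$$2\sigma^2|M(x)-b|^2/m_a+d\sigma^4/m_a^2.$$

By Chebyshev's inequality, a trial is favorable with probability at most $1/4$ if the probe is unsound. It is favorable with probability at least $3/4$ if $|M(x)-b|\le\rho_a/2$.

Trials are repeated until the favorable ones outnumber the others by $l_r$; the probe is then *cleared*. By the gambler's ruin formula, an unsound probe is ever cleared with probability at most $3^{-l_r}\le\delta_r$. A probe with $|M(x)-b|\le\rho_a/2$ needs at most $2l_r$ trials on the average.

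Put $J_r=8dl_r\sum_a\pi_am_a$. We stop with $T=c$ if all selected probes are cleared within $10J_r$ observations. Otherwise the next round begins.

We show that this rule is reliable. Suppose that $\|u\|_p>12\epsilon$. If $|u|>R$, theorem 1 applies, so let $|u|\le R$. If some $|u_i|$ exceeds $3\epsilon$, then by (33) an unsound probe is certainly selected.

Otherwise $p<\infty$. By (31), the coordinates with $|u_i|\le3a_0$ contribute at most $(3\epsilon)^p$ to $\|u\|_p^p$. Each other coordinate has an unsound probe with $3a<|u_i|\le6a$. The sum of $(a/\epsilon)^p$ over these probes is at least $(12^p-3^p)/6^p\ge1$. So the probability that none of them is selected is at most $\delta_r$. In all cases round $r$ ends with a wrong estimate with probability at most $2\delta_r$, which proves reliability.

Now let $M$ be regular, $C_2$ large, and $\epsilon$ small. By (32) and section 2.3 the center is accepted with probability at least $3/4$.

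For small $\eta$, the modified function of section 2.3 satisfies the first two inequalities of (16) also with $Q=I$. Hence (19) applies with $\tau=d$. With probability at least $0.95$ we therefore have

$$|A(c-\vartheta)|\le3s\sqrt d\le\tfrac14\min_a\rho_a,$$

where the last step uses the second part of (32). Further,

$$M(x)-b=A(c-\vartheta)+(A\hat A^{-1}-I)b+o(|x-\vartheta|).$$

Since $d$ is fixed, each $\rho_a$ is of the exact order $\epsilon$, while the last two terms are $o(\epsilon)$ in probability. Thus, with probability at least $0.9$, all probes satisfy $|M(x)-b|\le\rho_a/2$. In that case clearing the selected probes takes at most $J_r$ observations on the average. By Markov's inequality, each round stops the procedure with probability at least $3/4-0.1-0.1>1/2$.

Finally, for $p<\infty$,

$$J_r\le Cl_r^2\Big[d+\frac{\sigma^2d^{3/2}R^2}{\hat\mu^2\epsilon^p}\sum_aa^{p-4}\Big].$$

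The sum is at most $C(p)a_0^{p-4}$ for $p<4$, at most $C(p)\epsilon^{p-4}$ for $p>4$, and at most $C\log2d$ for $p=4$. For $p=\infty$ the second term in the bracket is replaced by $\sigma^2d^{3/2}R^2/(\hat\mu^2\epsilon^4)$. By (31) this term is in each case of the order $\sigma^2d^{\chi(p)}/(\hat\mu\epsilon)^2$, with the logarithm if $p=4$. Summation over the rounds, as in section 2.3, proves the theorem.

### 4.2. The exponent cannot be lowered

**THEOREM 6.** *Let $1\le p\le\infty$, let $M(x)=\mu(x-\vartheta)$, and let the errors be normal. For every $\epsilon$, every procedure which is reliable for the $l_p$ norm satisfies*

$$EN\ge C^{-1}\frac{\sigma^2d^{\chi(p)}}{\mu^2\epsilon^2}. \tag{34}$$

Inequality (27) treats one alternative at a time. Here we must also use the fact that the direction in which the alternative differs from $M$ is unknown. A shift in an unknown direction escapes detection until its accumulated square is of order $\sqrt d$ (Yu. I. Ingster and I. A. Suslina [18]). But a sequential procedure can learn a little about the direction and then choose its points so as to amplify the shift. A related difficulty arises in the lower bounds for eigenvector computation of M. Simchowitz, A. El Alaoui, and B. Recht [19]. We shall build the amplification into an auxiliary experiment whose posterior is exactly normal.

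By a change of origin and scale take $\vartheta=0$ and $\mu=\sigma=1$. For bounded $d$ the assertion follows from the argument of (27), with the alternative $x-3\epsilon e_1$. So we may suppose that $d$ exceeds an absolute constant.

Fix an integer $1\le K\le d$ and a small absolute constant $\eta\in(0,1)$. Put

$$k=\lfloor d/K\rfloor,\quad a=3\epsilon k^{-1/p},\quad H=\min(K,\sqrt d),\quad R^2=\frac{a^2d}{\sqrt{KH}},\quad S=\eta H,\quad n=\Big\lfloor\frac{\eta^2d^2}{R^2}\Big\rfloor. \tag{35}$$

Let $P_0$ denote probability under $M$. We shall prove that

$$P_0\{N\le n\}\le11/12. \tag{36}$$

This implies $EN\ge C^{-1}d\sqrt{KH}\,k^{2/p}/\epsilon^2$. The choices $K=1$, $K=\lfloor\sqrt d\rfloor$, and $K=d$ then give the three exponents in (8).

*The alternatives.* Choose $K$ disjoint blocks of $k$ coordinates. Let $v_j$ have independent random entries $\pm a$, with equal probabilities, on block $j$, and let it vanish elsewhere. Then $\|v_j\|_p=3\epsilon$ and $|v_j|\le R$. Write $x^\circ=x/|x|$, with $0^\circ=0$. Minkowski's inequality gives, for every $x$,

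$$E\Big(\sum_j\langle x^\circ,v_j\rangle^2\Big)^2\le3a^4. \tag{37}$$

For given $j$ and $v_j$ let $u=v_j+R\omega$, where $\omega$ has the law $N(0,I/d)$. By symmetry and the triangle inequality, $\|u\|_p\ge3\epsilon$ with probability at least $1/2$. Call $\omega$ *good* if $|\omega|\le2$ and $\langle\omega,u\rangle\ge R/2$. By Chebyshev's inequality this fails with probability at most $C/d$.

For good $\omega$ put

$$\beta(x)^2=\langle x^\circ,v_j\rangle^2+R^2\langle x^\circ,\omega\rangle^2,\qquad \psi(x)=4\beta(x)^2/R.$$

For $x\neq u$ let $M_u(x)$ be the projection of $x-\psi(x)\omega$ onto $\{y:\langle y,x-u\rangle\ge0\}$, and put $M_u(u)=0$.

If $x\ne0$ and $|\langle x^\circ,\omega\rangle|\le1/4$, then $\beta\le1.04R$, and

$$\langle x-\psi\omega,x-u\rangle\ge|x|^2-(\sqrt2+1.04)\beta|x|+2\beta^2>0.$$

At such points, and at $x=0$, the projection has no effect. Elsewhere it moves the vector by at most $|u|+\psi|\omega|\le43R$, because $x-u$ lies in the half-space. Hence

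$$|M_u(x)-x+\psi(x)\omega|\le43R\cdot\mathbf 1\{|\langle x^\circ,\omega\rangle|>1/4\}. \tag{38}$$

*Auxiliary processes.* Consider the first $n$ observations, taking $x_t=0$ after the procedure has stopped. The internal randomization of the procedure is counted among the data.

For fixed $v_1,\dots,v_K$ we define numbers $f_{jt}\ge0$ recursively, as functions of the data. Put

$$Z_{jt}=\sum_{i\le t}f_{ji}(x_i-y_i),\qquad S_{jt}=\sum_{i\le t}f_{ji}^2,\qquad \bar\omega_{jt}=\frac{Z_{jt}}{d+S_{jt}},$$

$$b_{jt}=\langle x_t^\circ,\bar\omega_{j,t-1}\rangle,\qquad f_{jt}^*=\frac4R\big(\langle x_t^\circ,v_j\rangle^2+R^2b_{jt}^2\big),\qquad F_t=\sum_jf_{jt}^*.$$

The index $j$ is *active* at time $t$ if

$$\sum_{i\le t}f_{ji}^*F_i\le S,\qquad \sum_{i\le t}b_{ji}^2\le\frac nd,\qquad \max_{i<t}|\bar\omega_{ji}|\le\frac18. \tag{39}$$

Set $f_{jt}=f_{jt}^*$ if $j$ is active at time $t$, and $f_{jt}=0$ otherwise. These numbers are known before $y_t$ is observed, and an inactive index stays inactive.

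The symmetric matrix $(\sum_tf_{it}f_{jt})_{i,j}$ has nonnegative entries. By (39) its row sums are at most $S$. Its norm is therefore at most $S$, and in particular $S_{jn}\le S$.

Let $Z_t$ be the $d\times K$ matrix with columns $Z_{jt}$, and let $W=\max_{t\le n}\|Z_t\|^2$. Take unit vectors $e\in R_d$ and $w\in R_K$. Under $P_0$, the process $\langle e,Z_tw\rangle$ is a martingale with conditionally normal increments, whose conditional variances add up to at most $S$. Its maximum exceeds $z>0$ with probability at most $e^{-z^2/(2S)}$.

The two unit spheres have $1/4$-nets with at most $9^d$ points each, and $\|Z_t\|$ is at most twice the maximum over these nets. Thus $P_0\{W>4z^2\}\le81^de^{-z^2/(2S)}$, and

$$E_0W^2\le C(dS)^2. \tag{40}$$

Both $\sum_jb_{jt}^2$ and each $|\bar\omega_{jt}|^2$ are at most $W/d^2$.

Now average also over the signs of the $v_j$ and over a uniformly chosen $j$. Under $P_0$ the points $x_t$ are independent of the signs. So (37) and (40) give

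$$EF_t^2\le C(a^4/R^2+R^2S^2/d^2).$$

By Markov's inequality, the three conditions of (39) fail at time $n$ with average probabilities at most

$$\frac{Cn}{KS}\Big(\frac{a^4}{R^2}+\frac{R^2S^2}{d^2}\Big),\qquad \frac{CS}K,\qquad \frac{CS}d.$$

Since $na^4/R^2\le\eta^2KH$ by (35), each of these is at most $C\eta$. Let $\mathcal A_j$ be the event that $j$ is active at time $n$. We have shown that

$$\text{the average of }P_0(\mathcal A_j)\text{ is at least }1-C\eta. \tag{41}$$

*Comparison of experiments.* Fix the signs and $j$. In the experiment $P_1$, draw $\omega$ from $N(0,I/d)$ and let

$$y_t=x_t-f_{jt}\omega+\xi_t,$$

with standard normal $\xi_t$. The posterior of $\omega$ after $t$ observations is $N(\bar\omega_{jt},I/(d+S_{jt}))$.

Given the earlier data, $x_t-y_t$ is therefore normal with mean $f_{jt}\bar\omega_{j,t-1}$ and covariance $(1+\alpha_t)I$, where $0\le\alpha_t\le f_{jt}^2/d$. The chain rule bounds the Kullback-Leibler divergence of the laws of the data:

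$$\mathrm{KL}(P_0\|P_1)\le E_0\sum_t\Big(\frac{d\alpha_t^2}4+\frac{f_{jt}^2|\bar\omega_{j,t-1}|^2}2\Big)\le\frac{S^2}{4d}+\frac{S\,E_0W}{2d^2}\le C\eta^2. \tag{42}$$

The experiment $P_2$ differs from $P_1$ only when $\omega$ is good and $j$ is active; then $y_t=M_u(x_t)+\xi_t$. By (38), the squared distance between the two means is in that case at most

$$CR^2\Big[\big(\langle x_t^\circ,\omega\rangle^2-b_{jt}^2\big)^2+\mathbf 1\{|\langle x_t^\circ,\omega\rangle|>1/4\}\Big].$$

Under $P_1$, given the earlier data, $\langle x_t^\circ,\omega\rangle$ is normal with mean $b_{jt}$ and variance at most $1/d$. While $j$ is active, $|b_{jt}|\le1/8$. The conditional expectation of the last expression is then at most $CR^2(b_{jt}^2/d+1/d^2)$. By the second condition of (39), the joint laws of $\omega$ and the data satisfy

$$\mathrm{KL}(P_1\|P_2)\le CR^2n/d^2\le C\eta^2. \tag{43}$$

Let $\mathcal E=\{N\le n,\ \|T\|_p\le\epsilon\}$. Given a good $\omega$, the law $P_2$ agrees on $\mathcal A_j$ with the law of the data under $M_u$. If also $\|u\|_p\ge3\epsilon$, reliability shows that $\mathcal E\cap\mathcal A_j$ has conditional probability at most $\delta\le1/4$. Hence

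$$P_2(\mathcal E\cap\mathcal A_j)\le5/8+C/d.$$

Pinsker's inequality with (42) and (43) transfers this bound to $P_0$, at the cost of a term $C\eta$. Averaging and using (41), we obtain

$$P_0(\mathcal E)\le5/8+C/d+C\eta\le2/3$$

for small $\eta$ and large $d$. Reliability at $M$ gives $P_0\{N\le n\}\le P_0(\mathcal E)+1/4$. This proves (36) and the theorem.

## 5. Some applications

Let $M(x)=\mu(x-\vartheta)$, with normal errors. If $a_j=1/(\mu j)$ in (1), then $x_{n+1}-\vartheta$ has exactly the law $N(0,\sigma^2I/(\mu^2n))$. We can thus compare the sample size at which the accuracy $\epsilon$ is reached with that at which it can be guaranteed. For fixed $\delta$ and $\epsilon\to0$, in units of $\sigma^2/(\mu\epsilon)^2$, the orders in $d$ are as follows.

| Norm | Accuracy reached | Accuracy guaranteed |
|---|---|---|
| $l_1$ | $d^2$ | $d^3$ |
| $l_2$ | $d$ | $d^2$ |
| $l_3$ | $d^{2/3}$ | $d^{11/6}$ |
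| $l_\infty$ | $\log d$ | $d^{7/4}$ |

For large $d$, therefore, a rule whose expected sample size is that suggested by the central limit theorem violates (4) for some regular $M$, however small $\epsilon$ may be.

A bound for the variance is available in the problem of random rounding with which [1] closes. Suppose that the coordinates of $M(x)$ are rounded, independently and without bias, to adjacent multiples of $h$. Then (2) holds with $\sigma=h/2$. Under their respective conditions, theorems 2, 3, and 5 show how to solve $M(x)=0$ from such rounded values with a guaranteed error far below $h$, without a bound for the inverse Jacobian.

Some questions remain open. Our numerical constants are much too large for practical use. In section 4 we have determined neither the dependence on $\delta$ nor the logarithmic factor at $p=4$. Finally, the alternatives in our lower bounds are general vector fields, and we do not claim these bounds when $M$ is known to be a gradient.
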